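# THE EXACT OUTLIER PEAK IN ERROR-FEEDBACK CLIPPING, BY AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clipping with error feedback releases a corrupted gradient over many steps. How far does the iterate travel as a result? For a scalar quadratic, Anonymous (2026) proved that an outlier of size $A$ leads to a peak loss asymptotic to $\eta cA$, using a support-function Lyapunov inequality for the upper bound. We reprove their theorem in full, for every residual cap, with no Lyapunov function. Saturated updates place the iterates in arithmetic progression, so their mean gradient is the gradient at the midpoint. This shows that no later swing is larger than the first, and the first can be computed directly. The argument gives the peak exactly, in place of two bounds, and includes the endpoint step size.

## 1 INTRODUCTION

A clipped method with error feedback applies at most $c$ units of gradient per step and saves the remainder. Suppose it starts at the minimizer of $f(x)=\lambda x^2/2$, receives one false gradient of size $A$, and sees true gradients from then on. The saved remainder drives the iterate away from zero. During the return, a residual of the opposite sign builds up and can carry the iterate past zero. Which of the resulting swings is the largest, and how large is it?

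For step sizes $0<\eta<2/\lambda$, the main theorem of Anonymous (2026, Theorem 1) gives two explicit bounds on the peak loss. Without a cap on the residual, they imply

$$\sup_{t\ge0} f(x_t)\sim \eta cA\qquad (A/c\to\infty). \tag{1}$$

The two bounds have separate proofs. The lower bound comes from adding up gradients along the first saturated run. The upper bound comes from a second theorem, which constructs a decreasing energy from the loss and the support function of the update set.

We show that adding up gradients suffices for both. Apart from the first run, a saturated run can apply only the gradient it collects on the way. Its last update is therefore at most its mean gradient, which is the gradient at its midpoint. When $\eta\lambda\le2$, this stops the run from passing the mirror image of its starting point. For a run of length one, this is the familiar reason that gradient descent does not increase $|x|$.

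The proof thus evaluates two arithmetic progressions, one for the first run (Section 4) and one for any later run (Section 5). Every inequality about the dynamics is linear in the state. The loss enters only at the end, when the largest displacement is squared.

**Scope.** We prove all of Theorem 1 of Anonymous (2026) and use no outside result. Their energy inequality also has multidimensional consequences, which our scalar argument does not replace.

## 2 RELATED WORK

**The outlier law.** Anonymous (2026) is the closest work and contains the only earlier proof of (1) that we know. The problem, the capped recursion, the function $H$, and the bounds (6)–(7) below are theirs. So is the calculation of the first saturated run, including the reduction from $A$ to $A_B$; we repeat it and follow it for one more step. Our contribution is Lemma 2, which replaces their energy inequality, and the resulting exact formula (5).

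**Error feedback.** Carrying compression error forward was used for gradient quantization by Seide et al. (2014) and analyzed by Stich et al. (2018) and Karimireddy et al. (2019). The uncapped clipping recursion is the U-Clip rule of Elesedy & Hutter (2023). Telescoping the residual to compare total update with total gradient is standard in this literature, and appears as equation (19) of Anonymous (2026). We apply it to a single run, where the residuals at both ends have known signs.

**Windup and saturation.** It is a classical observation that a wound-up integrator must collect error of the opposite sign before saturation ends (Åström & Rundqwist, 1989). Lemma 2 is a quantitative instance of this balance. For saturated double integrators, Tyan & Bernstein (1999) prove global stability through a Lyapunov function with a quadratic term and an integral term.

## 3 SETUP AND TWO SIGN RULES

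Let $\mathrm{clip}_r(v)=\max\{-r,\min\{v,r\}\}$ for $r\in[0,\infty]$. Given $\eta,c>0$ and a residual cap $B\in[0,\infty]$, the scalar recursion is

$$v_t=g_t+e_t,\qquad u_t=\mathrm{clip}_c(v_t),\qquad x_{t+1}=x_t-\eta u_t,\qquad e_{t+1}=\mathrm{clip}_B(v_t-u_t). \tag{2}$$

The difference $v_t-u_t$ is nonpositive if $u_t<c$ and nonnegative if $u_t>0$. The cap can only move it toward zero. Hence

$$u_t<c\quad\Longrightarrow\quad e_{t+1}\le0, \tag{3}$$

$$u_t>0\quad\Longrightarrow\quad 0\le e_{t+1}\le e_t+g_t-u_t. \tag{4}$$

## 4 THE EXACT LOSS SPIKE FROM ONE OUTLIER

For a curvature $\lambda>0$ and an outlier $A\ge c$, write

$$a=\eta\lambda,\qquad A_B=\min\{A,c+B\},\qquad H(z)=c\Big(z+\frac a2\,z(z-1)\Big).$$

The function $H$ increases without bound on $[1,\infty)$, and $H(1)=c\le A_B$. Let $k\ge1$ be the largest integer with $H(k)\le A_B$.

**Theorem 1 (Exact peak and sharp bounds).** *Assume $0<a\le2$ and $B\in[0,\infty]$. Run (2) on $f(x)=\lambda x^2/2$ from $x_0=e_0=0$, with $g_0=A\ge c$ and $g_t=\lambda x_t$ for $t\ge1$. The peak loss $F=\sup_{t\ge0}f(x_t)$ equals*

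$$F=\frac\lambda2(\eta cp)^2,\qquad\text{where}\quad p=\max\Big\{k,\ \frac{A_B}{c}-\frac a2\,k(k+1)\Big\}. \tag{5}$$

*In particular,*

$$\frac\lambda2(\eta ck)^2\ \le\ F\ \le\ \eta c(A_B-c)+\frac{\lambda\eta^2c^2}{2}, \tag{6}$$

*and, with $a,c,\eta$ held fixed,*

$$\frac{F}{\eta cA_B}\to1\qquad\text{as }A_B/c\to\infty. \tag{7}$$

*If $B=\infty$, then $F\sim\eta cA$. If $B<\infty$, neither $F$ nor its bounds depend on $A$ in the range $A\ge c+B$. If $B=0$, then $F=\lambda\eta^2c^2/2$.*

The assertions from (6) onward, for $a<2$, make up the theorem of Anonymous (2026).

*Proof.* **The first swing.** Replacing $A$ by $A_B$ changes neither $u_0=c$ nor $e_1=A_B-c$, so take $g_0=A_B$. Suppose $u_0=\dots=u_{t-1}=c$ for some $t\ge1$. Then $x_j=-\eta cj$ and $g_j=-acj$ for $1\le j\le t$. The differences $v_j-u_j$ for $j<t$ are nonnegative and decrease from $A_B-c\le B$, so the cap has removed nothing. Therefore

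$$v_t=\sum_{j\le t}g_j-\sum_{j<t}u_j=A_B-\frac{ac}2\,t(t+1)-ct=c+A_B-H(t+1).$$

This is at least $c$ exactly when $t<k$. Hence $u_0=\dots=u_{k-1}=c$ and $-c\le u_k<c$. Step $k$ moves a further $\eta v_k$ away from zero if $v_k>0$, and otherwise does not increase $|x|$. Thus

$$\max_{t\le k+1}|x_t|=\eta\big(ck+\max\{0,v_k\}\big)=\eta cp,\qquad k\le p<k+1.$$

**Later swings.** Since $u_k\ne u_0$, Lemma 2 below applies at every $t\ge k+1$. No later iterate raises this maximum, which proves (5).

**Consequences.** We have

$$H(p)\le A_B<H(k+1)\le H(p+1). \tag{8}$$

The first inequality holds by definition if $p=k$. Otherwise $H(p)\le cp+\frac{ac}{2}k(k+1)=A_B$.

The lower bound in (6) is $p\ge k$. The upper bound follows from (8) and $p\ge1$:

$$\frac F{\eta c}=\frac{ac}2p^2=H(p)-\Big(1-\frac a2\Big)cp\ \le\ A_B-c+\frac{ac}{2}.$$

As $A_B/c\to\infty$, (8) forces $p\to\infty$. Both ends of (8) are then asymptotic to $acp^2/2=F/(\eta c)$, which gives (7). The last three assertions are the cases $A_B=A$, $A_B=c+B$, and $A_B=c$. In the third, $k=p=1$. □

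## 5 AN AVERAGING LEMMA

The following lemma uses only the recursion and the sign rules of Section 3.

**Lemma 2 (Later swings set no record).** *In (2), let $g_j=\lambda x_j$ for all $j\ge1$, with $0<\eta\lambda\le2$. If $u_0,\dots,u_{t-1}$ are not all equal, then*

$$|x_{t+1}|\le\max_{s\le t}|x_s|.$$

*Proof.* The case $u_t=0$ is immediate. Negating $x,e,g,u,v$ preserves the recursion and the hypotheses, so assume $u_t>0$.

Take the least $s\le t$ such that $u_j=c$ for all $s\le j<t$; possibly $s=t$. By hypothesis $s\ge1$. Then $u_{s-1}<c$, so $e_s\le0$ by (3). Summing (4) over $s\le j\le t$ gives $\sum_{j=s}^t(g_j-u_j)\ge e_{t+1}-e_s\ge0$.

Now $u_t$ is the smallest of $u_s,\dots,u_t$, and the points $x_s,\dots,x_t$ are equally spaced. With $n=t-s+1$, it follows that

$$0<u_t\ \le\ \frac1n\sum_{j=s}^tu_j\ \le\ \frac1n\sum_{j=s}^tg_j\ =\ \lambda\,\frac{x_s+x_t}{2}. \tag{9}$$

Since $\eta\lambda\le2$, we get $\eta u_t\le x_s+x_t$, that is, $x_{t+1}\ge-x_s$. Also $x_{t+1}\le x_s$, because $u_s,\dots,u_t$ are positive. Hence $|x_{t+1}|\le x_s$. □

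## 6 NUMERICAL CHECKS

Anonymous (2026, Section 7) reports simulated peaks for $\lambda=c=1$ and $\eta=0.1$. Formula (5) lets us compute them by hand. In each case $H(k+1)-A_B\ge c$, so $p=k$ and $F=0.005k^2$.

| Setting | $A_B$ | $k$ | $H(k)$ | $H(k+1)$ | $F$ from (5) |
|---|---|---|---|---|---|
| $B=0$ | 1 | 1 | 1 | 2.1 | 0.005 |
| $B=10$, $A\ge11$ | 11 | 8 | 10.8 | 12.6 | 0.32 |
| $B=\infty$ | $10^2$ | 36 | 99 | 103.6 | 6.48 |
| $B=\infty$ | $10^3$ | 132 | 996.6 | 1010.8 | 87.12 |
| $B=\infty$ | $10^4$ | 437 | 9963.6 | 10008.3 | 954.845 |
| $B=\infty$ | $10^5$ | 1404 | 99894.6 | 100036 | 9856.08 |

All six values match the reported peaks. The other branch of (5) also occurs. For $A_B=2$ it gives $k=1$ and $p=1.9$, in agreement with $u_1=0.9$ and $x_2=-0.19$.

## 7 DISCUSSION AND LIMITATIONS

Both proofs compute the first run. To control the rest of the trajectory, the earlier proof introduces the energy $f(x)+\eta c|e|$. It bounds the change in the second term by projection optimality and the change in the first by smoothness, with the weight $\eta c$ chosen so that the cross terms cancel. That calculation is short once the energy has been found. Here there is no auxiliary function to find: the summation already needed for the lower bound gives (9) as well. It also shows why the two bounds agree asymptotically, since the peak occurs at time $k$ or $k+1$.

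The energy method remains the more general one. Our argument uses the order of the real line and the symmetry of the objective. It determines the peak, but it does not establish convergence or treat repeated corruptions.

## REPRODUCIBILITY STATEMENT

Sections 3–5 contain the whole proof of Theorem 1. The table consists of direct evaluations of (5), and no code was run. Neither the table nor the appendix is needed for the proof.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper.

## A THE STEP-SIZE BOUNDARY

Formula (5) cannot be extended to any $a>2$. Take $\eta=c=1$, $\lambda=a$, $B=\infty$, and $A=1+a+1/a$. Then $k=1$ and $p=1+1/a$. The recursion gives:

| $t$ | $x_t$ | $e_t$ | $v_t$ | $u_t$ |
|---|---|---|---|---|
| 1 | $-1$ | $a+1/a$ | $1/a$ | $1/a$ |
| 2 | $-1-1/a$ | $0$ | $-a-1$ | $-1$ |
| 3 | $-1/a$ | $-a$ | $-a-1$ | $-1$ |
| 4 | $1-1/a$ | $-a$ | $-1$ | $-1$ |

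Thus $x_5=2-1/a>1+1/a=\eta cp$, and the second swing is larger than the first.
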